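\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs, hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{On the Price of Regularizing with a Learning Rate Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early stopped gradient descent for least squares solves a generalized ridge problem whose penalty is determined by the learning rate schedule. We ask how good this penalty can be made by choosing the schedule, allowing $k$ arbitrary real step sizes. Under a spherical prior, we show that the best worst-case ratio of the Bayes risk to that of optimal ridge regression is $C_*+\Theta(1/k+L/k^2)$. Here $C_*\approx1.0786$, and $L$ is the top eigenvalue of the sample covariance in units of the optimal ridge parameter. We determine the leading constant of the second term whenever that term tends to zero. The main tool is an exact solution of an extremal problem: how small can the variance of a stable schedule with a given mean be? The optimal distribution of step sizes is a point mass up to the usual stability threshold. Past the threshold, it splits into an atom of long steps and a separated band of shorter ones. We also find that, for large $L$, a schedule needs about $0.18\sqrt{L/\epsilon}$ steps to reproduce gradient flow to accuracy $\epsilon$, whereas general first-order methods need only $O(\sqrt{L\log(1/\epsilon)})$.
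\end{abstract}

\section{Introduction}

When a model is regularized by stopping early, the learning rate schedule is part of the estimator. Sonthalia, Lok and Rebrova~\cite{SLR} made this precise for least squares. They showed that $k$ steps of gradient descent, with any schedule, solve a generalized ridge problem whose penalty is read off from the polynomial $\prod_{i\le k}(1-\eta_i\lambda)$. Their converse, which recovers ordinary ridge regression, uses a different learning rate in each eigenspace, and they leave the choice of a scalar schedule open. This suggests three questions: (a) \emph{How close to optimal ridge regression can a scalar schedule get?} (b) \emph{How many iterations does this take?} (c) \emph{What do the best schedules look like?}

For minimizing a quadratic, the corresponding questions have a classical answer. Chebyshev step sizes are as fast as any first-order method, so nothing is lost by using only a schedule~\cite{Young}. Regularization is different, because the polynomial must now follow a prescribed curve. A schedule can only produce polynomials with real roots, and their logarithms are concave between roots. The logarithm of the ridge filter is convex. We will see that the loss caused by this mismatch is governed by $\sum_i\eta_i^2$. A fast schedule needs a large mean step, and stability then forces it to have a large variance.

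We quantify this tradeoff exactly and use it to answer the three questions. Our results are as follows.
\begin{enumerate}
\item \textbf{Small steps.} If no step exceeds the reciprocal of the top eigenvalue, then a constant schedule of the same length is at least as good, for every test covariance at once (Proposition~\ref{prop:small}). Any gain must therefore come from leaving this range.

\item \textbf{A mean--variance law for stable schedules.} Normalize the top eigenvalue to $1$. A stable schedule with mean step $u$ has mean squared step at least $u^2\psi(u)$, for an explicit function $\psi$. The bound is sharp, and we identify the unique extremal distribution (Theorem~\ref{thm:mv}). We have $\psi(u)=1$ for $u\le2$ and $\psi(u)\sim0.2586\,u$ as $u\to\infty$.

\item \textbf{The cost of reproducing gradient flow.} The best uniform error with which $k$ steps can match the filter $e^{-x}$ on $[0,L]$ is asymptotic to $0.1257\,\psi(L/k)/k$ (Theorem~\ref{thm:flow}).

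\item \textbf{The price relative to ridge regression.} No schedule guarantees a risk ratio of $C_*\approx1.0786$ or less, even with long or negative steps and full knowledge of the training features. The best guarantee with $k$ steps exceeds $C_*$ by an amount asymptotic to $0.1488\,\psi(0.4571L/k)/k$ (Theorem~\ref{thm:ridge}). When $L/k$ has a finite positive limit, the step sizes of every asymptotically optimal schedule follow the extremal distribution (Corollary~\ref{cor:law}).
\end{enumerate}
All constants are defined exactly below. Their decimal values are for orientation, and no proof depends on them.

\subsection{Related works}

\paragraph{Early stopping and ridge regression.}
The closest result is due to Ali, Kolter and Tibshirani~\cite[Theorem 3]{AKT}. They prove that optimally stopped gradient flow has Bayes risk at most $1.2147$ times that of optimal ridge regression. Optimizing the stopping time in their scalar comparison lowers this constant to $C_*$. Our contribution is the matching lower bound over all schedules, together with the sharp dependence on the number of iterations. Other comparisons concern finite tuning grids~\cite{RDR}, instance-wise dominance up to constant factors~\cite{Wu,Kim}, and optimality among spectral shrinkers~\cite{LMS}.

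\paragraph{Long steps on quadratics.}
Chebyshev schedules go back to Young~\cite{Young}, and they appear in numerical analysis as super-time-stepping~\cite{AAG}. Altschuler and Parrilo~\cite{AP} use logarithmic potential theory to explain why the arcsine law for inverse step sizes gives the best convergence rate. We also pass from schedules to distributions, but our objective and its optimizer are different. Tsai et al.~\cite[Lemma 2.2]{Tsai} bound the number of long steps in a stable schedule, up to a constant factor and an additive logarithm. Theorem~\ref{thm:mv} is a sharp restriction of a related kind.

\paragraph{Polynomial approximation.}
Aggarwal and Alman~\cite{AA} determine the degree needed to approximate $e^{-x}$ on $[0,L]$ to accuracy $\epsilon$ by arbitrary polynomials. It is $\Theta(\sqrt{L\log(1/\epsilon)})$ when $L\ge\log(1/\epsilon)$. Theorem~\ref{thm:flow} is the counterpart for real-rooted polynomials. The atom-and-band measures that we use are the limiting zero distributions of extremal incomplete polynomials~\cite{Lorentz,ST}. We have not found their extremality for the variance problem in the literature.

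\subsection{Setup and preliminaries}

We use the model of~\cite{SLR}. The features $X\in\R^{n\times p}$ are fixed and $y=X\beta_*+\varepsilon$. The vectors $\beta_*$ and $\varepsilon$ are independent and centered, with covariances $\sigma^2I$ and $\tau^2I$, where $\sigma,\tau>0$. Starting from $\beta_0=0$, we run
\[
\beta_i=\beta_{i-1}-\frac{\eta_i}{n}X^T(X\beta_{i-1}-y),\qquad i=1,\dots,k.
\]
The step sizes are real numbers that do not depend on $y$. For a test covariance $\Sigma\succeq0$, $\Sigma\neq0$, the Bayes excess risk is $R_B(\beta)=\mathbb{E}[(\beta-\beta_*)^T\Sigma(\beta-\beta_*)]$. The optimal ridge parameter is $\mu_*=\tau^2/(n\sigma^2)$, and we write $R_*$ for the risk of the corresponding ridge estimator.

We measure eigenvalues and step sizes in units of $\mu_*$. Let $X^TX/n$ have eigenvalues $\mu_*\xi_1\ge\dots\ge\mu_*\xi_p$ and orthonormal eigenvectors $v_j$. Put $h_i=\mu_*\eta_i$ and
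\[
\Phi_h(x)=\prod_{i=1}^k(1-h_ix),\qquad S_1(h)=\sum_ih_i,\qquad S_2(h)=\sum_ih_i^2.
\]
With $P_{jj}=v_j^T\Sigma v_j$, the risk formulas of~\cite[Section 4]{SLR} read
\begin{equation}\label{eq:risk}
R_B(\beta_k)=\sigma^2\sum_jP_{jj}\left[\Phi_h(\xi_j)^2+\frac{(1-\Phi_h(\xi_j))^2}{\xi_j}\right],\qquad
R_*=\sigma^2\sum_j\frac{P_{jj}}{1+\xi_j},
\end{equation}
where the last term in the bracket is zero if $\xi_j=0$. We study the two quantities
\[
\cC(k,L)=\sup_{X:\,\xi_1\le L}\ \inf_{h\in\R^k}\ \sup_{\Sigma}\frac{R_B(\beta_k)}{R_*},\qquad
\cG(k,L)=\inf_{h\in\R^k}\max_{0\le x\le L}|\Phi_h(x)-e^{-x}|.
\]
In the first, the dimensions $n,p$ are arbitrary, and the schedule may depend on the training features but not on the test distribution. The second measures how well a schedule can reproduce gradient flow. After rescaling the flow to run for unit time, it is the best worst-case distance between the two vectors of fitted values, relative to $\|y\|_2$.

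Throughout, we write
\[
\zeta=\frac1k+\frac{L}{k^2}.
\]
Statements made as $\zeta\to0$ hold along every sequence of pairs $(k,L)$ with this property. We let $w\approx1.1997$ be the positive solution of $w\tanh w=1$. Then $\ell=\sqrt{w^2-1}\approx0.6627$ is the Laplace limit constant.

\section{Schedules as polynomial filters}

We first reduce $\cC(k,L)$ to an approximation problem. Define
\[
E_h(x)=\frac{(1+x)\Phi_h(x)-1}{\sqrt x},\qquad E_h(0)=0.
\]
Expanding the square gives
\begin{equation}\label{eq:identity}
(1+x)\left[\Phi_h(x)^2+\frac{(1-\Phi_h(x))^2}{x}\right]=1+E_h(x)^2.
\end{equation}
By~\eqref{eq:risk}, the ratio $R_B(\beta_k)/R_*$ is therefore a weighted average of the numbers $1+E_h(\xi_j)^2$.

\begin{proposition}[Reduction]\label{prop:reduction}
We have $\cC(k,L)=1+\min_{h\in\R^k}\max_{0\le x\le L}E_h(x)^2$. In particular, one schedule depending only on $k$, $L$ and $\mu_*$ achieves the guarantee $\cC(k,L)$ for all $X$ with $\xi_1\le L$.
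\end{proposition}

\begin{proof}
The supremum over $\Sigma$ is $1+\max_jE_h(\xi_j)^2$, attained at some $\Sigma=v_jv_j^T$. This gives the inequality $\le$, with an infimum on the right.

For the converse, take increasing finite sets $F_m\subset(0,L]$ with dense union and $|F_1|\ge k$. Each is the spectrum of some design, so there is $h^{(m)}$ with $1+E_{h^{(m)}}^2\le\cC(k,L)+1/m$ on $F_m$. The polynomials $\Phi_{h^{(m)}}$ are bounded on $\{0\}\cup F_1$, so their coefficients are bounded. Hence $S_2(h^{(m)})$ is bounded, and a subsequence of $h^{(m)}$ converges. Its limit satisfies $1+E_h^2\le\cC(k,L)$ on $[0,L]$.
\end{proof}

The next result shows that the shape of the schedule is of no use in the small-step range, where the risk is analyzed in~\cite{SLR}.

\begin{proposition}[Constant schedules are best among small steps]\label{prop:small}
Fix $X\ne0$ and suppose that $0\le h_i\le1/\xi_1$ for all $i$. There is $c\in[0,1/\xi_1]$ such that, for every $\Sigma$, the Bayes risk after $k$ steps of size $c$ is at most that of $h$.
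\end{proposition}

\begin{proof}
On $[0,\xi_1]$, the function $f=\Phi_h^{1/k}$ is a geometric mean of non-negative affine functions, so it is concave. The function $f_*(x)=(1+x)^{-1/k}$ is convex, and $f(0)=f_*(0)=1$. Hence the set where $f\ge f_*$ is an interval $[0,z]$. Let $1-cx$ be the chord of $f$ over $[0,z]$, or its tangent at $0$ if $z=0$. Then $f_*\le1-cx\le f$ on $[0,z]$, and $f\le1-cx\le f_*$ on $(z,\xi_1]$. Thus $0\le c\le1/\xi_1$, and $(1-cx)^k$ lies between $\Phi_h(x)$ and $1/(1+x)$ throughout $[0,\xi_1]$. The claim follows from~\eqref{eq:identity}.
\end{proof}

\begin{remark}[Few distinct eigenvalues]
Long steps can do much more. If there are $N$ distinct non-zero eigenvalues, then $N+1$ positive scalar steps reach the ridge solution exactly. Indeed, let $f$ be the polynomial of degree at most $N$ that interpolates $1/(1+x)$ at $0$ and at these eigenvalues. For large $M$, the polynomial $f(x)-Mx\prod_j(1-x/\xi_j)$, with the product over these $N$ values, has one real root near each of them and one root asymptotic to $1/M$. It is therefore of the form $\Phi_h$ with $h>0$. So the lower bounds below come from designs with at least as many distinct eigenvalues as there are iterations.
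\end{remark}

\section{How variable must a fast schedule be?}

In this section the top eigenvalue is normalized to $1$, and we denote step sizes by $g$.

\begin{definition}
A list $g=(g_1,\dots,g_m)$ of real numbers is \emph{stable} if $|\Phi_g|\le1$ on $[0,1]$. A probability measure $\nu$ on $\R$ with finite second moment is \emph{stable} if
\[
U_\nu(x):=\int\log|1-gx|\,d\nu(g)\le0\quad\text{for almost every }x\in[0,1].
\]
\end{definition}

The empirical distribution of a stable list is stable. For a list with mean $\bar g>0$, we write $\chi(g)=mS_2(g)/S_1(g)^2$ for its mean square divided by $\bar g^2$.

A constant list is stable exactly when its value lies in $[0,2]$. To describe what happens beyond $2$, take $q\in(0,1)$ and let $\theta\in(0,q)$ be the solution of
\begin{equation}\label{eq:theta}
\theta\artanh(\theta/q)=\artanh q.
\end{equation}
The left side increases from $0$ to $\infty$, so $\theta$ is unique and depends continuously on $q$. Put
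\[
a=q^2,\qquad b=\frac{q^2-\theta^2}{1-\theta^2}\in(0,a),\qquad
\omega_q=\theta\,\delta_b+\frac{\mathbf 1_{(a,1)}(s)}{\pi(s-b)}\sqrt{\frac{s-a}{1-s}}\,ds.
\]
We will see that $\omega_q$ is a probability measure. It is the distribution of the \emph{inverse} step sizes.

\begin{theorem}[Mean--variance law]\label{thm:mv}
The map $q\mapsto u=q/b$ is a continuous bijection from $(0,1)$ onto $(2,\infty)$. For $u>2$, let $\nu_u$ be the law of $1/s$ under $\omega_q$, and put
\[
\psi(u)=\frac1q-\frac{b(1-q^2)}{2q^3}.
\]
For $0\le u\le2$, put $\nu_u=\delta_u$ and $\psi(u)=1$. Then $\nu_u$ is stable, with mean $u$ and second moment $u^2\psi(u)$. Every other stable measure with mean $u$ has a strictly larger second moment. The function $\psi$ is continuous, and
\[
\lim_{u\to\infty}\frac{\psi(u)}{u}=c_0:=\frac{1-w^{-4}}{2}\approx0.2586.
\]
\end{theorem}

In particular, every stable list with positive mean satisfies $\chi(g)\ge\psi(\bar g)$. Under $\nu_u$, a fraction $\theta$ of the steps equal $1/b$ and all the others lie in $[1,1/a]$. Table~\ref{tab} gives some values.

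\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$q$ & mean step $u$ & $\psi(u)$ & long step $1/b$ & its frequency $\theta$ & band $[1,1/a]$\\
\midrule
$0.8$ & $3.35$ & $1.17$ & $4.19$ & $0.73$ & $[1,1.56]$\\
$0.5$ & $6.15$ & $1.76$ & $12.3$ & $0.43$ & $[1,4]$\\
$0.2$ & $16.2$ & $4.26$ & $81$ & $0.17$ & $[1,25]$\\
\bottomrule
\end{tabular}
\caption{Optimal step size distributions, in units of the inverse top eigenvalue.}\label{tab}
\end{table}

The problem is a linear program in $\nu$, and we solve it by exhibiting a dual certificate.

\begin{proof}[Proof of Theorem~\ref{thm:mv}]
The case $u\le2$ is immediate, so fix $q\in(0,1)$. Let $r(z)=\sqrt{(z-a)(z-1)}$ be the branch that is analytic off $[a,1]$ with $r(z)\sim z$ at infinity. Thus $r<0$ on $(-\infty,a)$, $r>0$ on $(1,\infty)$, and $r(x+i0)=i\sqrt{(x-a)(1-x)}$ on $(a,1)$.

We use the following consequence of Cauchy's formula twice. Suppose that $F$ is a real rational function divided by $r$, that it vanishes at infinity, and that the rational function has no poles on $[a,1]$. Then $F$ is the sum of its principal parts and of $\int_a^1(z-x)^{-1}\rho(x)\,dx$, where $\rho(x)=-\pi^{-1}\operatorname{Im}F(x+i0)$. Moreover $\operatorname{Re}F(x+i0)=0$ on $(a,1)$. The logarithmic potential of $\rho$ is continuous on $\mathbb{C}$, since $\rho\in L^{3/2}$.

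\emph{Step 1: the candidate.} Let $G(z)=(z-a)/((z-b)r(z))$. Its residue at $b$ is $\sqrt{(a-b)/(1-b)}=\theta$, so $G(z)=\int(z-s)^{-1}d\omega_q(s)$. Since $G(z)\sim1/z$, the measure $\omega_q$ has mass one. Its inverse moments are
\[
\int\frac{d\omega_q}{s}=-G(0)=\frac qb,\qquad
\int\frac{d\omega_q}{s^2}=-G'(0)=\frac qb\left(\frac1b-\frac{1-a}{2a}\right),
\]
which agree with the stated mean and second moment.

Let $U(x)=\int\log|1-x/s|\,d\omega_q(s)$. Then $U(0)=0$ and $U'=\operatorname{Re}G$, so $U$ is constant on $[a,1]$. On $[0,a]$, substitute $v=\sqrt{(a-x)/(1-x)}$. We find
\[
G(x)\,dx=v\,d\log|x-b|=\left(\frac{2}{1-v^2}+\frac{2\theta^2}{v^2-\theta^2}\right)dv.
\]
It follows that, for some constant $C$,
\[
U(x)=\log\frac{1+v}{1-v}+\theta\log\frac{|v-\theta|}{v+\theta}+C.
\]
The constant is the same on both sides of $b$, because both sides of this identity differ from $\theta\log|x-b|$ by a function that is smooth at $b$. At $x=0$ we have $v=q$, so~\eqref{eq:theta} gives $C=0$. At $x=a$ we have $v=0$, so $U=0$ on $[a,1]$. Finally, $G<0$ on $(0,b)$ and $G>0$ on $(b,a)$. Hence $U\le0$ everywhere on $[0,1]$, and the candidate is stable.

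\emph{Step 2: the certificate.} Choose $c$ so that
\begin{equation}\label{eq:c}
\int_b^aH(s)\,ds=0,\qquad\text{where }H(z)=\frac{(z-b)(z-c)}{z^3r(z)}.
\end{equation}
This makes $c$ a weighted average of the points of $(b,a)$, so $b<c<a$. The density associated with $H$ is
\[
\rho(x)=\frac{(x-b)(x-c)}{\pi x^3\sqrt{(x-a)(1-x)}}>0,\qquad a<x<1.
\]
Since $r(0)=-q$ and $H(z)=O(z^{-2})$ at infinity, there is a real number $\alpha$ such that
\[
H(z)=-\frac{2\kappa}{z^3}+\frac{\alpha}{z^2}+\int_a^1\left(\frac1{z-x}-\frac1z\right)\rho(x)\,dx,\qquad\kappa=\frac{bc}{2q}>0.
\]
Define
\[
W(s)=\frac{\kappa}{s^2}-\frac{\alpha}{s}+\int_a^1\log|1-x/s|\,\rho(x)\,dx.
\]
This function is continuous on $\R\setminus\{0\}$ and tends to $0$ at $\pm\infty$. Its derivative is $\operatorname{Re}H$, which has the following signs:
\[
\begin{array}{c|cccccc}
s&(-\infty,0)&(0,b)&(b,c)&(c,a)&(a,1)&(1,\infty)\\\hline
W'(s)&+&-&+&-&0&+
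\end{array}
\]
By~\eqref{eq:c}, $W(b)=W(a)$. Call this value $W_0$. The table shows that $W_0<0$, that $W\ge W_0$ everywhere, and that equality holds exactly on $K=\{b\}\cup[a,1]$.

\emph{Step 3: optimality.} Let $\nu$ be stable with mean $u=q/b$, and interpret $W(1/0)$ as $0$. Since $\log|1-gx|\le|g|$ for $x\in[0,1]$, we may exchange integrals to get
\[
\int W(1/g)\,d\nu(g)=\kappa\int g^2d\nu-\alpha u+\int_a^1U_\nu\,\rho\,dx.
\]
For the candidate, the left side is $W_0$ and the last integral is zero. Subtracting the two identities gives
\begin{equation}\label{eq:gap}
\kappa\left(\int g^2d\nu-\int\frac{d\omega_q}{s^2}\right)=\int\bigl(W(1/g)-W_0\bigr)d\nu(g)-\int_a^1U_\nu\,\rho\,dx\ge0.
\end{equation}
The case of equality, and the behavior of $u$ and $\psi$ as functions of $q$, are treated in Appendix~\ref{app:mv}.
\end{proof}

The bound is approached by finite lists. The proof of the next lemma is in Appendix~\ref{app:blocks}.

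\begin{lemma}[Finite cycles]\label{lem:blocks}
For all $u\ge2$ and $\epsilon>0$, there is a stable list $g$ with entries at least $1$ such that $\bar g>u$ and $\chi(g)\le(1+\epsilon)\psi(u)$.
\end{lemma}

\begin{remark}[Comparison with Chebyshev cycles]
The Chebyshev list, for which $\Phi_g(x)=T_m(1-2x)$, has mean $u=2m$ and $\chi=(2m^2+1)/(3m)\sim u/3$. Since $c_0<1/3$, repeating it has the right order of variance but the wrong constant.
\end{remark}

\begin{remark}[Order of the steps]
Suppose that a stable non-negative list is run in increasing order. For each $x\in[0,1]$, the factors with $|1-g_ix|\le1$ come first, so every partial product is also bounded by $1$. A cycle drawn from $\nu_u$ can thus be run as a warm-up followed by a plateau. All our statements concern exact arithmetic; see~\cite{LF} for the effect of the order on rounding errors.
\end{remark}

\section{Early stopping and gradient flow}

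Theorem~\ref{thm:mv} says that a $k$-step schedule with $S_1=t>0$ and $|\Phi_h|\le1$ on $[0,L]$ must satisfy
\begin{equation}\label{eq:V}
S_2\ge V_t(k,L):=\frac{t^2}{k}\,\psi\!\left(\frac{tL}{k}\right).
\end{equation}
To see this, apply it to the list $Lh$. Since $\psi\ge1$ is continuous and asymptotically linear, $V_t\asymp\zeta$ for fixed $t$. For the same reason, $V_{t'}/V_t\to1$ as $t'\to t$, uniformly in $k$ and $L$.

To turn~\eqref{eq:V} into a statement about filters, we use the \emph{effective training time} at eigenvalue $x$,
\[
t_h(x)=-\frac1x\log\Phi_h(x)=\sum_i\int_0^1\frac{h_i\,dv}{1-vh_ix}.
\]
It is defined up to the first positive root of $\Phi_h$, and $t_h(0)=S_1$. Its derivative is
\begin{equation}\label{eq:slope}
t_h'(x)=\sum_i\int_0^1\frac{vh_i^2\,dv}{(1-vh_ix)^2}.
\end{equation}
Thus every non-zero schedule, whatever the signs of its steps, trains larger eigenvalues for longer. Gradient flow trains them all for the same time.

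\begin{lemma}[Unavoidable drift]\label{lem:lower}
Fix $t>0$ and $0<x_1<x_2$. Consider a sequence of triples $(k,L,h)$ with $L\ge x_2$ such that $\Phi_h>0$ on $[0,x_2]$ and $|\Phi_h|\le1$ on $[x_2,L]$. Suppose that $t_h(x_1)\to t$ and $t_h(x_2)\to t$. Then $S_1\to t$, the list $Lh$ is eventually stable, and
\[
t_h(x_2)-t_h(x_1)=(1+o(1))\frac{x_2-x_1}{2}S_2,\qquad S_2\ge(1-o(1))V_t(k,L).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:slope}, $t_h'\ge\frac12\sum_ih_i^2/(1+x_2|h_i|)^2$ on $[0,x_2]$. Since $t_h(x_2)-t_h(x_1)\to0$, this forces $\max_i|h_i|\to0$. Using~\eqref{eq:slope} again, $t_h'=(1+o(1))S_2/2$ uniformly on $[0,x_2]$. This proves the displayed equality and shows that $S_2\to0$ and $S_1=t_h(0)\to t$. Eventually $t_h\ge S_1>0$ on $[0,x_2]$, so $\Phi_h\le1$ there. Now apply~\eqref{eq:V}.
\end{proof}

The next lemma provides schedules that have the least possible drift and are also very small on the rest of the spectrum.

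\begin{lemma}[Efficient schedules]\label{lem:upper}
Fix $t>0$ and $\bar x\in\R$, and write $V=V_t(k,L)$. As $\zeta\to0$, there are non-negative schedules $h\in\R^k$ such that, uniformly for $0<x\le L$,
\[
\Phi_h(x)=e^{-tx}\left(1+\frac V2\,x(\bar x-x)\right)+o(V)\min\{x,x^{-1/2}\}.
\]
\end{lemma}

The schedule repeats a nearly extremal cycle and spends $o(k)$ further steps on damping. The details are in Appendix~\ref{app:upper}.

\begin{theorem}[Cost of reproducing gradient flow]\label{thm:flow}
Let $B=\ell e^{-1-\ell}\approx0.1257$. If $L\ge1+\ell+w\approx2.86$, then as $\zeta\to0$,
\[
\cG(k,L)=(B+o(1))\,\frac{\psi(L/k)}{k}.
\]
\end{theorem}

\begin{proof}
Write $V=V_1(k,L)$, and let $f(x)=\frac12xe^{-x}(2\ell-x)$. The critical points of $f$ are $x_\pm=1+\ell\pm w$. The definition of $w$ gives $(w-1)e^w=(w+1)e^{-w}=\ell$, and hence $f(x_\pm)=\mp B$. Thus $\max_{x\ge0}|f|=B$. Lemma~\ref{lem:upper} with $t=1$ and $\bar x=2\ell$ gives $\Phi_h-e^{-x}=Vf+o(V)$ uniformly on $[0,L]$. This proves the upper bound.

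For the lower bound, take schedules whose error $\Delta$ tends to zero. They satisfy the hypotheses of Lemma~\ref{lem:lower} with $t=1$ and the points $x_-<x_+$. From $f(x_\pm)=\mp B$ we get
\[
|t_h(x_\pm)-1|\le(1+o(1))\frac{\Delta}{x_\pm e^{-x_\pm}}=(1+o(1))\frac{\Delta}{2B}\,|x_\pm-2\ell|.
\]
Since $x_-<2\ell<x_+$, adding these bounds gives $t_h(x_+)-t_h(x_-)\le(1+o(1))\Delta(x_+-x_-)/(2B)$. Lemma~\ref{lem:lower} now yields
\[
\Delta\ge(1-o(1))BS_2\ge(1-o(1))BV.\qedhere
\]
\end{proof}

\begin{remark}[Schedules versus general first-order methods]
Let $\epsilon\to0$ with $\epsilon L\to\infty$. By Theorem~\ref{thm:flow}, the least $k$ with $\cG(k,L)\le\epsilon$ is asymptotic to $\sqrt{Bc_0L/\epsilon}\approx0.1803\sqrt{L/\epsilon}$. A method that may combine past gradients can produce any polynomial with value $1$ at the origin, so it needs only $O(\sqrt{L\log(1/\epsilon)})$ steps~\cite{AA}. Schedules match the dependence on $L$, but their dependence on the accuracy is exponentially worse.
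\end{remark}

\section{How close can we get to ridge regression?}

We begin with the constants. The analogue of $E_h$ for gradient flow is
\[
E(x,t)=\frac{(1+x)e^{-tx}-1}{\sqrt x}.
\]
For $0<t<1$, this function of $x$ is first positive and then negative, and it tends to zero at $0$ and at $\infty$. Its critical points solve $e^{tx}=1+(2t-1)x+2tx^2$. By Rolle's theorem this equation has at most three real solutions, one of which is $0$. So $E(\cdot,t)$ has exactly one maximum point and one minimum point.

As $t$ goes from $0$ to $1$, the height of the maximum decreases continuously from $\infty$ to $0$, while the depth of the minimum increases continuously. Let $t_*$ be the unique time at which they are equal. Let $\gamma$ be their common value, and let $x_1<x_2$ be the two points. Thus
\[
E(x_1,t_*)=\gamma=-E(x_2,t_*),\qquad\text{and so}\qquad\gamma<\sqrt{x_1},\quad\gamma<1/\sqrt{x_2}.
\]
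Put $D(x)=-\partial_tE(x,t_*)=\sqrt x(1+x)e^{-t_*x}$ and $D_i=D(x_i)$, and define
\[
C_*=1+\gamma^2,\qquad A=\gamma(x_2-x_1)\frac{D_1D_2}{D_1+D_2}.
\]
Numerically, $t_*\approx0.4571$, $x_1\approx0.680$, $x_2\approx9.79$, $\gamma\approx0.2803$, $C_*\approx1.0786$ and $A\approx0.712$. By~\eqref{eq:identity}, which holds for any filter, gradient flow stopped at time $t_*/\mu_*$ has risk at most $C_*R_*$ for every $X$ and $\Sigma$.

\begin{theorem}[Price of regularizing with a schedule]\label{thm:ridge}
There are absolute constants $c,c'>0$ such that, for all $k\ge1$ and $L\ge x_2$,
\begin{equation}\label{eq:order}
C_*+c\left(\frac1k+\frac L{k^2}\right)\le\cC(k,L)\le C_*+c'\left(\frac1k+\frac L{k^2}\right).
\end{equation}
Moreover, as $\zeta\to0$ with $L\ge x_2$,
\begin{equation}\label{eq:sharp}
\cC(k,L)=C_*+(A+o(1))\,\frac{t_*^2}{k}\,\psi\!\left(\frac{t_*L}{k}\right).
\end{equation}
\end{theorem}

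\begin{proof}
We use Proposition~\ref{prop:reduction} throughout, and write $V=V_{t_*}(k,L)$.

\emph{Upper bound in~\eqref{eq:sharp}.} Apply Lemma~\ref{lem:upper} with $t=t_*$ and $\bar x=(D_1x_1+D_2x_2)/(D_1+D_2)$. Since $(1+x)x^{-1/2}\min\{x,x^{-1/2}\}\le2$, we have
\[
E_h(x)=E(x,t_*)+\frac V2D(x)(\bar x-x)+o(V)
\]
uniformly on $[0,L]$. The function $D(x)(\bar x-x)$ is bounded and continuous. Outside any neighborhood of $\{x_1,x_2\}$, the function $|E(\cdot,t_*)|$ is bounded away from its maximum $\gamma$. Hence
\[
\max_{[0,L]}|E_h|\le\gamma+\frac V2\max\{D_1(\bar x-x_1),D_2(x_2-\bar x)\}+o(V)=\gamma+\frac{AV}{2\gamma}+o(V).
\]
Squaring gives the upper bound.

\emph{Lower bound in~\eqref{eq:sharp}.} Let $h$ be any schedule, and write $\max_{[0,L]}|E_h|=\gamma+\Delta$. Suppose that $\gamma+\Delta<\min\{\sqrt{x_2},1/\sqrt{x_2}\}$, which holds if $\Delta$ is negative or small. At a positive root of $\Phi_h$ we have $|E_h(x)|=1/\sqrt x$, so there is no root in $[0,x_2]$. On $[x_2,L]$,
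\[
|\Phi_h(x)|\le\frac{1+(\gamma+\Delta)\sqrt x}{1+x}\le1.
\]
On $(0,x_2]$ we have $E_h(x)=E(x,t_h(x))$. Therefore
\begin{equation}\label{eq:two}
E(x_1,t_h(x_1))\le E(x_1,t_*)+\Delta,\qquad E(x_2,t_h(x_2))\ge E(x_2,t_*)-\Delta.
\end{equation}
The function $E$ is strictly decreasing in $t$. If $\Delta\le0$, then $t_h(x_1)\ge t_*\ge t_h(x_2)$. This is impossible, since by~\eqref{eq:slope} the function $t_h$ is either strictly increasing or identically zero. So $\Delta>0$ for every schedule.

Now take any sequence along which $\Delta\to0$. From~\eqref{eq:two},
\[
t_*-(1+o(1))\frac{\Delta}{D_1}\le t_h(x_1)\le t_h(x_2)\le t_*+(1+o(1))\frac{\Delta}{D_2}.
\]
Lemma~\ref{lem:lower} applies and gives $\Delta(1/D_1+1/D_2)\ge(1-o(1))(x_2-x_1)S_2/2$. Consequently,
\begin{equation}\label{eq:chain}
1+\max_{[0,L]}E_h^2-C_*\ge2\gamma\Delta\ge(1-o(1))AS_2\ge(1-o(1))AV.
\end{equation}
By the upper bound, optimal schedules have $\Delta\to0$ when $\zeta\to0$. This proves~\eqref{eq:sharp}.

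\emph{Proof of~\eqref{eq:order}.} In Appendix~\ref{app:crude} we prove the elementary bounds
\begin{equation}\label{eq:crude}
\frac{L}{(2k+1)^2}\le\cC(k,L)\le1+\Bigl(3+\frac{\sqrt L}{k}\Bigr)^2.
\end{equation}
Suppose that $(\cC-C_*)/\zeta\to\infty$ along some sequence. Then~\eqref{eq:crude} forces $\zeta\to0$, which contradicts~\eqref{eq:sharp}. Suppose instead that $(\cC-C_*)/\zeta\to0$. Then~\eqref{eq:crude} forces $\zeta$ to be bounded, so optimal schedules have $\Delta\to0$. This contradicts~\eqref{eq:chain}, whose proof did not assume that $\zeta\to0$.
\end{proof}

In particular, if $\epsilon\to0$ and $\epsilon L\to\infty$, then the number of iterations needed for the guarantee $C_*+\epsilon$ is asymptotic to $\sqrt{Ac_0t_*^3L/\epsilon}\approx0.133\sqrt{L/\epsilon}$. The proof also identifies the optimal schedules.

\begin{corollary}[Distribution of optimal learning rates]\label{cor:law}
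Let $k\to\infty$ with $t_*L/k\to u\in(0,\infty)$. Suppose that the schedules $h$ satisfy
\[
1+\max_{[0,L]}E_h^2=C_*+(A+o(1))V_{t_*}(k,L).
\]
Then $\mu_*\sum_i\eta_i\to t_*$, and the empirical distribution of $Lh_1,\dots,Lh_k$ converges weakly to $\nu_u$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:lower} and~\eqref{eq:chain}, the lists $Lh$ are eventually stable, $S_1\to t_*$, and $S_2\sim V_{t_*}$. So their means tend to $u$ and their second moments tend to $u^2\psi(u)$. The empirical distributions are therefore tight, and each limit point $\nu$ has mean $u$ and second moment at most $u^2\psi(u)$.

For an interval $J\subset[0,1]$, the function $g\mapsto\int_J\log|1-gx|\,dx$ is continuous and grows at most logarithmically. We may therefore pass to the limit to get $\int_JU_\nu\le0$. Thus $\nu$ is stable, and Theorem~\ref{thm:mv} gives $\nu=\nu_u$.
\end{proof}

\begin{remark}[A transition at the stability threshold]
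The best cumulative learning rate is about $0.457/\mu_*$. If the budget $k$ is large enough to reach it with a stable constant step, which means $k\ge t_*L/2\approx0.23L$, then the optimal distribution is a point mass. For smaller budgets it has an atom, a gap and a band.
\end{remark}

\begin{remark}[Scope of the lower bound]
A schedule chosen from $k$, $L$ and $\mu_*$ alone faces the same lower bound for estimation risk and for in-sample risk, because a design with $p=1$ can realize the maximum of $E_h^2$. Covariate shift is needed only against schedules that are tuned to $X$. We do not claim that $C_*$ is optimal for schedules tuned to both $X$ and $\Sigma$, for randomized schedules, or for steps that depend on $y$.
\end{remark}

\section{Future work and conclusions}

We determined how well a learning rate schedule alone can regularize least squares in the worst case. Long steps reduce the number of iterations from order $L$ to order $\sqrt L$, but they cannot improve on the guarantee of gradient flow. The remaining loss is proportional to the sum of the squared step sizes, and Theorem~\ref{thm:mv} gives the exact lower envelope of this sum.

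Our leading constants are asymptotic as $\zeta\to0$. When $k$ is comparable to $\sqrt L$, we know the loss only up to a constant factor, and an exact description of the optimal polynomials would be interesting. A second direction is to include a ridge penalty $0<\mu<\mu_*$, as in~\cite{SLR}, which should lower the barrier continuously from $C_*$ to $1$. Finally, one could ask for the best schedule for a given limiting spectrum when $k$ is a fixed fraction of the number of eigenvalues. This regime lies between our lower bound and the exact interpolation described in Section~2.

\appendix

\section{Deferred proofs}

\subsection{Completion of the proof of Theorem~\ref{thm:mv}}\label{app:mv}

\emph{Uniqueness.} Suppose that equality holds in~\eqref{eq:gap}. Then the law $\omega$ of $1/g$ is supported on $K$, and $U_\nu=0$ almost everywhere on $[a,1]$. Write $\omega-\omega_q=m\delta_b+\lambda$, where $\lambda$ is a signed measure on $[a,1]$. The logarithmic potential $\int\log|x-s|\,d(\omega-\omega_q)(s)$ is constant almost everywhere on $[a,1]$.

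Map $[a,1]$ affinely onto $[-1,1]$. The image of $b$ can be written as $(z_b+z_b^{-1})/2$ with $-1<z_b<0$. For real $s=(z+z^{-1})/2$ with $|z|\le1$ and for $j\ge1$, we have the classical identity
\[
\frac1\pi\int_0^\pi\log|\cos\varphi-s|\cos(j\varphi)\,d\varphi=-\frac{\operatorname{Re}z^j}{j}.
\]
For $s\in[-1,1]$, $\operatorname{Re}z^j$ is the Chebyshev polynomial $T_j(s)$. Integrating against $\omega-\omega_q$ gives $\int T_j\,d\lambda=-mz_b^j$ for all $j\ge1$. This also holds for $j=0$, because the total mass is zero.

The numbers $z_b^j$ are the cosine moments of a Poisson kernel. So they are the Chebyshev moments of a probability measure $\pi_b$ on the interval, and $\lambda=-m\pi_b$. Returning to the original coordinate, equality of the means gives
\[
m\left(\frac1b-\int\frac{d\pi_b(s)}{s}\right)=0.
\]
The bracket is at least $1/b-1/a>0$. Hence $m=0$ and $\omega=\omega_q$.

\emph{The parametrization.} If two values of $q$ give the same mean, then by uniqueness they give the same measure, and so the same value of $a=q^2$. Thus $q\mapsto u$ is a continuous injection. It remains to find its limits, and those of $\psi$, at the two endpoints.

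As $q\to0$, equation~\eqref{eq:theta} gives $(\theta/q)\artanh(\theta/q)\to1$, so $\theta/q\to1/w$. Therefore
\[
\frac{b}{q^2}\to1-w^{-2},\qquad qu\to\frac{1}{1-w^{-2}},\qquad q\psi\to\frac{1+w^{-2}}{2}.
\]
It follows that $u\to\infty$ and $\psi/u\to c_0$.

As $q\to1$, equation~\eqref{eq:theta} forces $\theta\to1$. Rewrite it as
\[
\log\frac{q+\theta}{q-\theta}-\log\frac{1+q}{1-q}=\frac{1-\theta}{\theta}\log\frac{1+q}{1-q}.
\]
The right side is positive, so $q-\theta<1-q$, and hence $1-\theta<2(1-q)$. The right side therefore tends to zero, which gives $(q-\theta)/(1-q)\to1$. Thus
\[
b=\frac{(q-\theta)(q+\theta)}{(1-\theta)(1+\theta)}\to\frac12,
\]
so $u\to2$ and $\psi\to1$. This shows that $q\mapsto u$ is a bijection onto $(2,\infty)$ and that $\psi$ is continuous. \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

Choose $u'>u$ with $\psi(u')<(1+\epsilon)\psi(u)$, and let $b$ be the parameter of $\nu_{u'}$. For small $\epsilon'>0$, the measure $\nu=(1-\epsilon')\nu_{u'}+\epsilon'\delta_1$ has mean greater than $u$. The ratio of its second moment to its squared mean is less than $(1+\epsilon)\psi(u)$. It is supported on $[1,1/b]$, and by Step 1 of the proof of Theorem~\ref{thm:mv},
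\[
U_\nu\le\epsilon'\log(1-b)<0\quad\text{everywhere on }[b,1].
\]
Take lists in $[1,1/b]$ whose empirical distributions $\nu^{(m)}$ converge weakly to $\nu$. Their first two moments converge. If $x_m\to x$ in $[b,1]$, then $\limsup_mU_{\nu^{(m)}}(x_m)\le U_\nu(x)$, as one sees by truncating the logarithm from below. By compactness, $U_{\nu^{(m)}}<0$ on $[b,1]$ for all large $m$. On $[0,b]$, every factor $1-g_ix$ lies in $[0,1]$. So these lists are stable for large $m$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Put $u=tL/k$, so that $V\asymp(1+u)/k\asymp\zeta$. Fix $\epsilon\in(0,1)$. It suffices to prove the claim along a subsequence of any given sequence, with $o(V)$ replaced by $O(\epsilon V)$ and an implied constant independent of $\epsilon$. We may therefore assume that $u\to u_\infty\in[0,\infty]$. Implied constants that do not multiply $\epsilon$ may depend on $\epsilon$ and on the subsequence.

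\emph{Step 1: a cycle.} We construct stable positive lists $g$, of length $m$, such that
\begin{equation}\label{eq:cycle}
m=O(1+u),\qquad\limsup\frac{u}{\bar g}<1,\qquad\chi(g)\le\bigl((1+\epsilon)^3+o(1)\bigr)\psi(u).
\end{equation}
If $u_\infty<2$, take $g=(2)$. If $2\le u_\infty<\infty$, take the fixed list given by Lemma~\ref{lem:blocks} at $u_\infty$.

Suppose that $u_\infty=\infty$. Applying Lemma~\ref{lem:blocks} at a large mean gives a fixed stable list $f$, with entries at least $1$, such that $\chi(f)\le(1+\epsilon)^2c_0\bar f$. Let $M=\lceil(1+\epsilon)u/\bar f\rceil$, and consider
\[
Y_M(x)=\frac{1-T_M(1-2x)}{2}=M^2x-\frac{M^2(M^2-1)}{3}x^2+\cdots.
\]
This polynomial maps $[0,1]$ onto itself. It takes each value in $(0,1]$ exactly $M$ times on $(0,1]$, counted with multiplicity. Hence $\Phi_f\circ Y_M=\Phi_g$ for a stable positive list $g$ that is $M$ times as long as $f$. Expanding the logarithm at $0$ gives
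\[
S_1(g)=M^2S_1(f),\qquad S_2(g)=M^4S_2(f)-\tfrac23M^2(M^2-1)S_1(f).
\]
Thus $\bar g=M\bar f\ge(1+\epsilon)u$ and $\chi(g)\le M\chi(f)$. Since $\psi(u)\sim c_0u$, this proves~\eqref{eq:cycle}.

\emph{Step 2: damping.} For an integer $d\ge0$, define a polynomial of degree $d$ by
\begin{equation}\label{eq:Q}
Q_d(x)=\frac{\sin((2d+1)\varphi)}{(2d+1)\sin\varphi},\qquad x=L\sin^2\varphi.
\end{equation}
It is the filter of the steps $1/(L\sin^2(j\pi/(2d+1)))$ for $1\le j\le d$. On $(0,L]$ it satisfies
\begin{equation}\label{eq:Qbound}
|Q_d(x)|\le\min\left\{1,\frac{\sqrt L}{(2d+1)\sqrt x}\right\}.
\end{equation}
Take $d=\lfloor\zeta^{1/3}\sqrt L\rfloor$. Then $d\le\zeta^{5/6}k=o(k)$ and $|Q_d(x)|\le\zeta^{-1/3}x^{-1/2}$. The $j$th step is at most $9\zeta^{2/3}/(4j^2)$. We use ten copies of these steps. Together they contribute $O(\zeta^{2/3})$ to $S_1$ and $O(\zeta^{4/3})=o(V)$ to $S_2$.

\emph{Step 3: the schedule.} Let $J=\lfloor(k-10d)/m\rfloor$. Since $m=O(k\zeta)=o(k)$, we have $Jm\sim k$. The schedule $h$ consists of the damping steps, $J$ copies of the list $t'g/(Jm\bar g)$, and zeros to make up the length. We choose $t'$ so that $S_1(h)=t-V\bar x/2$; then $t'\to t$. Call the $J$ copies the main part.

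By~\eqref{eq:cycle}, eventually $Lt'/(Jm\bar g)\le1$. So the filter of the main part is bounded by $1$ on $[0,L]$, and $Lh$ is stable. The steps of the main part are at most $t'/J\le K_0\zeta$ for some constant $K_0$. They contribute $t'^2\chi(g)/(Jm)$ to $S_2$. Combining~\eqref{eq:cycle} with the lower bound~\eqref{eq:V}, we obtain $S_2(h)=(1+O(\epsilon))V$.

\emph{Step 4: the expansion.} For $x\le\zeta^{-1/4}$, we have $\max_ih_ix=o(1)$ and $V(1+x)^2=o(1)$. Therefore
\[
\log\Phi_h(x)=-S_1x-(1+o(1))\frac{S_2x^2}{2}=-tx+\frac V2x(\bar x-x)+O(\epsilon Vx^2).
\]
Exponentiating gives the claimed expansion with error $O(\epsilon V)x^2e^{-tx}$, which is small enough.

For $x>\zeta^{-1/4}$, the main term of the expansion is $o(V)x^{-1/2}$, and we show that $\Phi_h$ is too. If $x\le1/(K_0\zeta)$, then every factor of the main part is non-negative, so $|\Phi_h(x)|\le e^{-t'x}=o(V)x^{-1/2}$. If $1/(K_0\zeta)<x\le L$, then
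\[
\sqrt x\,|\Phi_h(x)|\le\sqrt x\,|Q_d(x)|^{10}\le\zeta^{-10/3}x^{-9/2}=O(\zeta^{7/6})=o(V).
\]
This completes the proof. \qed

\subsection{Proof of the bounds~\eqref{eq:crude}}\label{app:crude}

The polynomial $z\Phi_h(Lz^2)$ has degree at most $2k+1$ and derivative $1$ at the origin. By Bernstein's inequality, its maximum modulus on $[-1,1]$ is at least $1/(2k+1)$. Since $1+E_h(x)^2\ge x\Phi_h(x)^2$ by~\eqref{eq:identity}, the lower bound follows.

For the upper bound, take $\Phi_h=Q_d$ from~\eqref{eq:Q} with $d=\min\{k,\lfloor\sqrt L\rfloor\}$. By~\eqref{eq:Qbound}, $\sqrt x\,|Q_d(x)|\le1+\sqrt L/k$. By Markov's inequality, $|Q_d'|\le2d^2/L\le2$ on $[0,L]$, so $|1-Q_d(x)|\le\min\{2,2x\}\le2\sqrt x$. Hence
\[
|E_h(x)|\le\sqrt x\,|Q_d(x)|+\frac{|1-Q_d(x)|}{\sqrt x}\le3+\frac{\sqrt L}{k}.
\]
Proposition~\ref{prop:reduction} now gives the upper bound. \qed

\end{document}
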